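\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proofoutline}{\noindent\emph{Proof Sketch. }}{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hen}{\mathcal{H}_{\mathrm{EN}}}
\newcommand{\Hl}{\mathcal{H}_{\mathrm{LASSO}}}
\newcommand{\Xv}{X_{\mathrm{val}}}
\newcommand{\yv}{y_{\mathrm{val}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\be}{\mathbf{e}}
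\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\pdim}{Pdim}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Sharp bounds for tuning the ElasticNet across instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many regression problems must one see in order to choose good ElasticNet coefficients for the next one? For problems with $p$ features, Balcan, Khodak, Sharma and Talwalkar bounded the relevant pseudo-dimension by $O(p^2)$, and Balcan, Nguyen and Sharma later showed that it is $\Theta(p)$. We prove that for training matrices of rank at most $r$ it equals $2r\log_2(p/r)\pm O(r+\log p)$. For the LASSO the same formula holds with $1/2$ in place of $2$. We then determine the minimax sample complexity of tuning the ElasticNet over a box $[\lmin,\lmax]^2$, when the validation loss is bounded by $H$. It is of order
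\[
\frac{H^2}{\epsilon^2}\left(\min\left\{r\log\frac{ep}{r},\ \log\frac{2p\lmax}{\lmin}\right\}+\log\frac1\delta\right).
\]
In particular, under the assumptions of the original sample complexity theorem, the correct dependence on the number of features is logarithmic. The lower bounds come from two constructions in which a single ElasticNet fit evaluates a deep composition of piecewise linear functions of its own regularization parameters.
\end{abstract}

\section{Introduction}

The ElasticNet \cite{ZH05} combines the penalties of Ridge regression and the LASSO \cite{Tib96}. On a dataset $(X,y)\in\R^{m\times p}\times\R^m$ it returns
\begin{equation}\label{eq:en}
\hat\beta_\lambda=\argmin_{\beta\in\R^p}\ \|y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2,
\end{equation}
and the quality of the fit depends on the choice of $\lambda=(\lambda_1,\lambda_2)$.

Balcan, Khodak, Sharma and Talwalkar \cite{BKST22} proposed learning $\lambda$ from a sample of problem instances, each with its own training and validation sets. They showed that the validation losses form a class of pseudo-dimension $O(p^2)$. For bounded data and $\lambda\in[\lmin,\lmax]^2$, they concluded that $O(\frac{H^2}{\epsilon^2}(p^2+\log\frac1\delta))$ instances suffice to find an $\epsilon$-optimal $\lambda$ with probability $1-\delta$, where $H$ bounds the loss. Balcan, Nguyen and Sharma \cite{BNS23} replaced $p^2$ by $p$ and proved a matching lower bound on the pseudo-dimension.

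These results leave two questions. First, the ElasticNet was designed for problems with many more features than examples, and a bound in terms of $p$ alone may be very loose for such problems. Second, a large pseudo-dimension may come from tiny oscillations of the loss, so it does not show that a learner needs many instances. We answer both questions. Let $r$ bound the rank of the training matrices; one may always take $r=\min\{m,p\}$. Logarithms are to base 2. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We show that the loss on one instance has at most $(2ep/r)^r$ rational pieces, each of degree $O(r)$ (Theorem \ref{thm:structure}). The analysis of \cite{BKST22} allows $3^p$ rational functions of degree $O(p)$.
\item We prove that the pseudo-dimension is $2r\log(p/r)\pm O(r+\log p)$, both for the validation loss and for its AIC and BIC versions (Theorem \ref{thm:pdim}). Its order is $\Theta(r\log(ep/r))$ for all $2\le r\le p$, and the leading constant is exact when $r$ and $p/r$ both grow.
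\item We determine the minimax sample complexity for the validation loss up to an absolute constant (Theorem \ref{thm:sc}). The factor $p$ of \cite{BNS23} becomes $\min\{r\log(ep/r),\log(2p\lmax/\lmin)\}$. The lower bound holds for every tuning algorithm and all small $\epsilon$.
\item We prove that the pseudo-dimension for the LASSO is $\frac r2\log(p/r)\pm O(r+\log p)$ (Theorem \ref{thm:lasso}). Thus, when $r$ and $p/r$ are large, adding the second penalty multiplies the pseudo-dimension by four.
\end{itemize}

The upper bounds assume nothing about how the examples within an instance are generated. Every lower bound uses instances with at most $r$ training examples and one validation example, so the results remain true if $r$ is read as the size of the training set.

\medskip\noindent{\bf Key challenges and insights.}
The upper bounds are short. The signs of $\hat\beta_\lambda$ are determined by the residual, of which only $r$ coordinates matter, and strong convexity limits how fast $\hat\beta_\lambda$ can move. Most of the work is in the lower bounds, where three difficulties arise. To reach the constant 2, each training example must multiply the number of oscillations of the loss by about $p/r$, and we must be able to do this for $\lambda_1$ and $\lambda_2$ separately. To bound the sample complexity from below, the oscillations must have constant height even though the data are bounded and $\lambda_2\ge\lmin$. This calls for a different construction. Finally, a rate of $1/\epsilon^2$ for arbitrarily small $\epsilon$ requires a distribution whose expected loss has exponentially many exact minimizers. Our construction gives approximate minimizers, and a fixed point argument makes them exact.

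\subsection{Related work}

The closest results are those of \cite{BKST22,BNS23} described above. Le, Nguyen and Nguyen \cite{LNN26} recover the $O(p)$ bound from a general theory of semi-algebraic tuning problems, which is sharpened in \cite{NN26}. Balcan, Goyal and Sharma \cite{BGS25} use Lipschitz dependence on the parameters to prove distribution-dependent bounds when the examples within each task are i.i.d. Their bounds do not grow with $p$ for sub-Gaussian tasks that have at least order $p$ examples. Sharma \cite{Sha26} proves that exact LASSO tuning is NP-hard, and also gives capacity and tuning bounds for special cases. The Lipschitz estimate we use (Lemma \ref{lem:lip}) is a routine consequence of strong convexity. Our contribution there is to show that the rate it yields is optimal until the rank bound takes over.

Exponentially long regularization paths were constructed by G\"artner, Jaggi and Maria \cite{GJM12} for support vector machines and by Mairal and Yu \cite{MY12} for the LASSO. Amenta and Ziegler \cite{AZ99} constructed polytopes with $n$ facets in fixed dimension $r$ whose planar shadows have order $n^{\lfloor r/2\rfloor}$ vertices. That is the linear programming analogue of our LASSO lower bound. We take from neural network theory the ideas of composing sawtooth functions \cite{Tel16} and of shattering by bit extraction \cite{BHLM19}. Representing a piecewise linear function by convex weights on its knots is a classical device of separable programming. The link between $\ell_1$ minimization and faces of a polytope is due to Donoho \cite{Don05}.

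\section{Preliminaries and a Rank-Sensitive Structural Result}

A problem instance is a tuple $P=(X,y,\Xv,\yv)$. If it has $m'$ validation examples, its loss at $\lambda$ is
\[
\ell(\lambda,P)=\tfrac1{m'}\|\yv-\Xv\hat\beta_\lambda\|_2^2 .
\]
For $r\le p$, let $\Pi_{r,p}$ be the set of instances with at most $p$ features and $\operatorname{rank}X\le r$. Let $\Hen=\{\ell(\lambda,\cdot):\lambda\in(0,\infty)^2\}$, viewed as functions on $\Pi_{r,p}$. Following \cite{BKST22}, the classes $\Hen^{\mathsf{AIC}}$ and $\Hen^{\mathsf{BIC}}$ add $2\|\hat\beta_\lambda\|_0$ and $2\|\hat\beta_\lambda\|_0\log m$ to the loss. Appendix \ref{app:classic} recalls the pseudo-dimension and the classical results that we use.

We write $x_j$ for the $j$th column of $X$, $t_+=\max\{t,0\}$, and $\soft(t)=\sign(t)(|t|-\lambda_1/2)_+$, with $\sign(0)=0$. For $\lambda_2>0$ the objective in \eqref{eq:en} is strictly convex, so no general position assumption is needed. The subgradient optimality conditions say that $\beta=\hat\beta_\lambda$ if and only if
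\begin{equation}\label{eq:kkt}
\beta_j=\soft(x_j^T\rho)/\lambda_2\quad\text{for all }j,\qquad\text{where }\rho=y-X\beta .
\end{equation}
We will also use a scaling rule, which follows by substitution in \eqref{eq:en}. For $a,c>0$,
\begin{equation}\label{eq:scale}
\text{the fit on $(aX,cy)$ with parameters $(ac\lambda_1,a^2\lambda_2)$ is }(c/a)\hat\beta_\lambda .
\end{equation}

\subsection{Piecewise structure of the loss for designs of rank $r$}

The next theorem refines \cite[Theorem 2.2]{BKST22}. The formula for the solution on each piece is the one used there. What changes is the number of pieces and their degree.

\begin{theorem}\label{thm:structure}
Fix $P\in\Pi_{r,p}$. As $\lambda$ ranges over $(0,\infty)^2$, the vector $\sign(\hat\beta_\lambda)$ takes at most $(2ep/r)^r$ values. The set of $\lambda$ giving any one value is described by at most $2p$ polynomial inequalities of degree at most $r+2$. On this set $\ell(\lambda,P)$ is a ratio of polynomials of degree at most $2r+2$ with positive denominator. The same holds for the AIC and BIC losses.
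\end{theorem}

\begin{proof}
Let $V$ be the column space of $X$, and let $\theta$ be the orthogonal projection of $2\rho/\lambda_1$ onto $V$. By \eqref{eq:kkt}, the $j$th coefficient is positive exactly when $x_j^T\theta>1$ and negative exactly when $-x_j^T\theta>1$. So the sign vector is determined by which of the points $\pm x_j$ lie in $\{v\in V:v^T\theta>1\}$.

This family of sets has VC dimension at most $r$. Indeed, any $r+1$ points of $V$ satisfy a nontrivial relation $\sum_ic_iv_i=0$ with $\sum_ic_i\ge0$, and then some $c_i$ is positive. If $v_i^T\theta>1$ held exactly when $c_i>0$, we would get $-\sum_ic_i=\sum_ic_i(v_i^T\theta-1)>0$, a contradiction. Sauer's lemma now gives the count.

Fix a sign vector $\bs$ with support $\cE$, and put
\[
\tilde\beta(\lambda)=(X_\cE^TX_\cE+\lambda_2I)^{-1}(X_\cE^Ty-\lambda_1\bs_\cE/2).
\]
By \eqref{eq:kkt}, $\sign(\hat\beta_\lambda)=\bs$ if and only if
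\[
\bs_j\tilde\beta_j>0\quad(j\in\cE),\qquad \pm2x_j^T(y-X_\cE\tilde\beta)\le\lambda_1\quad(j\notin\cE),
\]
and in that case $\tilde\beta$ lists the nonzero entries of $\hat\beta_\lambda$. The matrix $X_\cE^TX_\cE$ has at most $r+1$ distinct eigenvalues $\tau$, all nonnegative. Let $Q=\prod_\tau(\lambda_2+\tau)>0$. By the spectral theorem, the entries of $Q\tilde\beta$ are polynomials in $\lambda$ of degree at most $r+1$. Multiplying the inequalities by $Q$ and the loss by $Q^2$ gives the stated degrees. The AIC and BIC terms are constant once $\bs$ is fixed.
\end{proof}

\section{Learning to Regularize the ElasticNet at the Optimal Rate}\label{sec:main}

We first treat instances drawn from a distribution, and then note a consequence for instances that arrive online. Complete proofs of the two main theorems are in Appendix \ref{app:main}.

\subsection{Distributional Setting}

\begin{theorem}[Pseudo-dimension]\label{thm:pdim}
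Let $2\le r\le p$, and let $\cH$ be any of $\Hen$, $\Hen^{\mathsf{AIC}}$ and $\Hen^{\mathsf{BIC}}$. Then
\[
2(r-1)\Big\lfloor\log\frac pr\Big\rfloor\ \le\ \pdim(\cH)\ \le\ 2r\log\frac{2ep}{r}+O(\log p).
\]
Consequently $\pdim(\cH)=2r\log(p/r)\pm O(r+\log p)$, and $\pdim(\cH)=\Theta(r\log(ep/r))$. The same holds if $\lambda$ is restricted to any set with nonempty interior.
\end{theorem}

\begin{proofoutline}
The upper bound counts sign vectors of the polynomials in Theorem \ref{thm:structure}. For the lower bound we divide the features into $r-1$ stages of about $p/r$ features, and give stage $s$ coefficients of size $\gamma^s$. As $\gamma\to0$, the system \eqref{eq:kkt} becomes triangular, and each stage applies a sawtooth function to the output of the preceding stage. A validation example can then read any one of $(r-1)\lfloor\log(p/r)\rfloor$ bits of the input to the first stage. We build one training set whose input is $\lambda_1$ and another whose input is $\lambda_2$.
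\end{proofoutline}

For $r=p$ this recovers the order $\Theta(p)$ of \cite{BNS23}, and it shows that this order requires rank proportional to $p$.

We now turn to the sample complexity. Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

\begin{assumption}[Boundedness]\label{ass}
The parameters lie in $\Lambda=[\lmin,\lmax]^2$, where $0<\lmin<\lmax$. Every instance satisfies, for all $\lambda\in\Lambda$,
\[
\ell(\lambda,P)\le H\qquad\text{and}\qquad\|\Xv\|_{\max}\cdot\max\{1,\|\hat\beta_\lambda\|_2\}\le\sqrt H .
\]
\end{assumption}

This holds in the setting of \cite[Theorem 3.2]{BKST22}, with the same $H$. In that setting all data entries are at most $R$ in absolute value, and $H$ bounds the loss of every such instance. Given a training set and $\lambda$, the validation example with features $R\sign(\hat\beta_\lambda)$ and label $-R$ has loss $R^2(1+\|\hat\beta_\lambda\|_1)^2$. Hence $R(1+\|\hat\beta_\lambda\|_1)\le\sqrt H$, which implies our second condition.

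Let $n^\star(\epsilon,\delta)$ be the least $n$ for which some algorithm, possibly randomized, has the following property. For every distribution $\cD$ on the instances in $\Pi_{r,p}$ that satisfy Assumption \ref{ass}, given $n$ independent draws from $\cD$, it outputs $\hat\lambda\in\Lambda$ such that, with probability at least $1-\delta$,
\[
\bbE_{P\sim\cD}\,\ell(\hat\lambda,P)\le\min_{\lambda\in\Lambda}\bbE_{P\sim\cD}\,\ell(\lambda,P)+\epsilon .
\]

\begin{theorem}[Minimax sample complexity]\label{thm:sc}
Let
\[
d^\star=\min\left\{r\log\frac{ep}{r},\ \log\frac{2p\lmax}{\lmin}\right\}.
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $0<\epsilon\le H$ and $0<\delta<1$, empirical risk minimization achieves
\[
n^\star(\epsilon,\delta)=O\Big(\frac{H^2}{\epsilon^2}\Big(d^\star+\log\frac1\delta\Big)\Big).
\]
\item Suppose that $r\ge7$, that $p$ exceeds an absolute constant, and that $\lmax\ge2\lmin$. For $0<\epsilon\le H/40000$ and $0<\delta\le1/40$,
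\[
n^\star(\epsilon,\delta)=\Omega\Big(\frac{H^2}{\epsilon^2}\Big(d^\star+\log\frac1\delta\Big)\Big).
\]
This holds even for instances with at most $r$ training examples, one validation example, training entries bounded by $\sqrt{\lmax}$, and validation entries bounded by $\sqrt H$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{proofoutline}
Part (i) follows by chaining, from Theorem \ref{thm:pdim} and from the fact that the loss is $(3Hp/\lmin)$-Lipschitz in $\lambda$. For (ii), Lemma \ref{lem:sim} gives bounded training sets on which one coefficient approximates a prescribed composition of piecewise linear functions of $\lambda_1$. This lets us read $d$ bits of $\lambda_1$ with constant margin, provided $\lambda_2/\lmax\le2^{-Cd}$ for a constant $C$. Repeating every feature $D$ times has the effect of dividing $\lambda_2$ by $D$, which is how $p$ enters the second term of $d^\star$. We then find a mixture of such instances whose expected loss has an exact minimizer for each of the $2^d$ bit patterns, and apply Assouad's method to small tilts of this mixture.
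\end{proofoutline}

\noindent{\it Discussion and applications.}
Consider the setting of \cite{BKST22} with $m\ge7$, $R$ and $\Lambda$ fixed, and with $2\lmin\le\lmax\le R^2$. Since $\|\hat\beta_\lambda\|_1\le mR^2/\lmin$, the loss is bounded independently of $p$. Part (i), together with part (ii) for $H=R^2$, shows that the sample complexity is $\Theta((\log p+\log\frac1\delta)/\epsilon^2)$. More generally, the linear dependence on $p$ in earlier bounds is needed only if $r=\Omega(p)$ and the ratio $\lmax/\lmin$ is exponential in $p$.

As observed in \cite{BKST22}, random splits of a fixed dataset are i.i.d.\ problem instances. For a fixed box and confidence level, part (i) therefore shows that $O(H^2\epsilon^{-2}\log p)$ random splits suffice to optimize the leave-one-out or Monte Carlo cross-validation objective to within $\epsilon$.

\begin{remark}
The AIC and BIC losses are discontinuous, so the Lipschitz argument does not apply to them. If they are bounded by $H$, Theorems \ref{thm:pdim} and \ref{thm:gen} give the upper bound in (i) with $r\log(ep/r)$ in place of $d^\star$. We do not claim a matching lower bound on their sample complexity.
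\end{remark}

\subsection{Online Learning}

In the online problem the learner chooses $\lambda^{(t)}$, incurs the loss $\ell(\lambda^{(t)},P^{(t)})$, and then observes $P^{(t)}$ in full. Its regret compares its total loss with that of the best fixed parameter. The regret bound of \cite[Theorem 3.3]{BKST22} assumes that the training labels have a bounded density. For the validation loss on $\Lambda$, the Lipschitz estimate makes this assumption unnecessary.

\begin{corollary}
There is an online algorithm with expected regret $O\big(H\sqrt{T\log(2pT\lmax/\lmin)}\big)$ against $\Lambda$ on every sequence of $T$ instances satisfying Assumption \ref{ass}.
\end{corollary}

\begin{proof}
Take a grid in $\Lambda$ of spacing $\lmin/(3pT)$. It has $K\le(1+3pT\lmax/\lmin)^2$ points. By Lemma \ref{lem:lip}, rounding a parameter to the grid changes its total loss by at most $H$. Exponential weights over the grid has expected regret at most $H\sqrt{(T/2)\ln K}$ against the best grid point \cite[Theorem 2.2]{CL06}.
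\end{proof}

\section{Extension to the LASSO}\label{sec:lasso}

Let $\Hl=\{\ell((\lambda_1,0),\cdot):\lambda_1>0\}$. Its domain is the set of instances in $\Pi_{r,p}$ whose LASSO solution is unique for every $\lambda_1>0$. This includes all instances in general position \cite{Tib13}.

\begin{theorem}\label{thm:lasso}
For $5\le r\le p$, we have $\pdim(\Hl)=\frac r2\log(p/r)\pm O(r+\log p)$.
\end{theorem}

The proof is in Appendix \ref{app:lasso}. The factor of four between Theorems \ref{thm:pdim} and \ref{thm:lasso} has two sources. One factor of two comes from the second parameter. The other comes from geometry: LASSO sign vectors correspond to faces of a polytope, of which there are roughly $(p/r)^{r/2}$, whereas ElasticNet sign vectors correspond to cells of a hyperplane arrangement, of which there are roughly $(p/r)^r$.

\section{Conclusions and Future Work}

We have found the pseudo-dimension of ElasticNet and LASSO tuning in terms of the rank and the number of features, with exact leading constants when $r$ and $p/r$ are large. We have also found the minimax number of instances needed to tune the ElasticNet for validation loss. The leading constant of the pseudo-dimension remains open when $r$ is proportional to $p$. So does the minimax rate for the AIC, BIC and classification losses on bounded data, where continuity is no longer available.

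\appendix
\section*{Appendix}

\section{Classic results used in the proofs}\label{app:classic}

A class $\cH$ of real functions \emph{shatters} $P_1,\dots,P_n$ if there are witnesses $\tau_1,\dots,\tau_n\in\R$ such that $(\bI\{h(P_i)\ge\tau_i\})_{i\le n}$ takes all $2^n$ values as $h$ ranges over $\cH$. The \emph{pseudo-dimension} $\pdim(\cH)$ is the largest such $n$.

The first assertion below is Dudley's entropy bound combined with the bounded differences inequality (see \cite[Chapter 2.14]{VW96}). The second is Haussler's packing bound \cite{Hau95}.

\begin{theorem}\label{thm:gen}
Let $\cH$ take values in $[0,H]$, let $d\ge1$, and let $A\ge2$ be a constant. Suppose that for every finitely supported probability measure $Q$ and every $\alpha\in(0,1]$, the class has an $L_2(Q)$-cover of radius $\alpha H$ and size at most $(A/\alpha)^{Ad}$. Then, for $\epsilon\le H$, a sample of size $O(\frac{H^2}{\epsilon^2}(d+\log\frac1\delta))$ suffices for all empirical means to be within $\epsilon/2$ of their expectations with probability $1-\delta$. The covering hypothesis holds, with an absolute constant $A$, whenever $\pdim(\cH)\le d$.
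\end{theorem}

We also use Brouwer's fixed point theorem and the following facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Sauer's lemma.} A set system of VC dimension at most $r$ has at most $(en/r)^r$ traces on $n\ge r$ points.
\item \emph{Sign vectors} \cite{PR93}. Any $K$ polynomials of degree at most $\Delta$ in two real variables realize $O(K^2\Delta^2)$ sign vectors in $\{-1,0,1\}^K$.
\item \emph{Testing inequalities} \cite[Section 2.4]{Tsy09}. For probability measures $\mathbb P,\mathbb Q$ and any event $E$, we have $\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$ and $\mathbb P(E^c)+\mathbb Q(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$.
\item \emph{KKM lemma} \cite{KKM29}. Let $K_0,\dots,K_{N-1}$ be closed subsets of the probability simplex in $\R^N$. If every $\pi$ in the simplex belongs to some $K_j$ with $\pi_j>0$, then the sets have a common point.
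\item \emph{Upper bound theorem} \cite{McM70}. A $k$-dimensional polytope with at most $n$ vertices has no more faces than the cyclic $k$-polytope with $n$ vertices. The latter is simplicial and has at most $2\binom{n}{\lfloor k/2\rfloor}$ facets.
\item \emph{Generic uniqueness} \cite[Lemmas 3 and 4]{Tib13}. For Lebesgue-almost every $X$, the LASSO solution is unique for all $y$ and all $\lambda_1>0$.
\end{enumerate}

\section{Sawtooth functions and bit extraction}

For an integer $n\ge1$, define $S_n:[0,1]\to[0,1]$ by $S_n(u)=\operatorname{dist}(nu,2\mathbb Z)$. This function is $n$-Lipschitz and is affine between consecutive multiples of $1/n$. Since $S_n(u)\in\pm nu+2\mathbb Z$, we have $S_{n'}\circ S_n=S_{nn'}$. The next lemma describes the usual Gray code.

\begin{lemma}\label{lem:gray}
Let $d\ge1$, $N=2^d$, and $v_j=(2j+1)/(2N)$ for $0\le j<N$. The map
\[
j\mapsto\big(\bI\{S_{2^i}(v_j)>1/2\}\big)_{0\le i<d}
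\]
is a bijection onto $\{0,1\}^d$. For $0\le i<d$ we have $S_{2^i}(v_j)>0$. If moreover $|v-v_j|\le1/(4N)$, then $S_{2^i}(v)$ lies on the same side of $1/2$ as $S_{2^i}(v_j)$, at distance at least $1/(4N)$ from $1/2$.
\end{lemma}

\begin{proof}
For $i<d$, the number $S_{2^i}(v_j)$ is an odd multiple of $2^i/(2N)$, while $0$ and $1/2$ are even multiples of it. Together with the Lipschitz bound, this gives the last two claims. Next, $S_N(v_j)=1/2$ for all $j$, and $S_{2^i}(v_j)$ is determined by bit $i$ together with $S_{2^{i+1}}(v_j)=S_2(S_{2^i}(v_j))$. So the bits determine $S_1(v_j)=v_j$. The map is injective, hence bijective.
\end{proof}

\section{Lemmas and proof details for Section \ref{sec:main}}\label{app:main}

\subsection{Tuning the ElasticNet -- Pseudo-dimension}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:pdim}]
Let $M=(2ep/r)^r$, and suppose $n$ instances are shattered. For each instance and each of its sign vectors, take the at most $2p$ boundary polynomials of Theorem \ref{thm:structure}, together with the numerator of the loss minus the witness. This gives at most $3pMn$ polynomials of degree at most $4p$, whose signs determine all $n$ comparisons. By (F2), $2^n=O(p^4M^2n^2)$, that is,
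\[
n\le2\log M+4\log p+2\log n+O(1).
\]
Since $\log M=O(p)$, this first gives $n=O(p)$, and then $n\le2\log M+O(\log p)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:pdim}]
Put $k=r-1$, $b=\lfloor\log(p/r)\rfloor$, $q=2^b$ and $d=kb$. We may assume $b\ge1$. By \eqref{eq:scale}, with a corresponding rescaling of the validation features, it suffices to shatter $2d$ instances using parameters arbitrarily close to $(2,1)$. For a small $\gamma>0$ we use the $4^d$ parameters
\[
\lambda_1=2(1-\gamma v^{(1)}),\qquad\lambda_2=1+\gamma v^{(2)},
\]
where $v^{(1)}$ and $v^{(2)}$ range over the points $v_j$ of Lemma \ref{lem:gray}.

\medskip\noindent{\it Knots and weights.}
For each $s\in[k]$, choose $0=c_{s,0}<\dots<c_{s,q-1}$ so that the function
\[
h_s(t)=\bI\{s=1\}\,t+\sum_{j=0}^{q-1}(t-c_{s,j})_+
\]
satisfies $h_s(c_{s,j})=j/q$. The knots can be chosen in order, since the $j$th and later summands vanish at $c_{s,j}$. Each $h_s$ is an increasing bijection of $[0,\infty)$. If $q'$ divides $q$, then on $[0,h_s^{-1}(1)]$ the function $S_{q'}\circ h_s$ vanishes at $0$, is continuous and piecewise linear, and changes slope only at knots. Hence there are weights with
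\begin{equation}\label{eq:weights}
S_{q'}(h_s(t))=\sum_jw^{(q')}_{s,j}(t-c_{s,j})_+\qquad\text{for }0\le t\le h_s^{-1}(1).
\end{equation}
Set $w_{s,j}=w^{(q)}_{s,j}$ for $s<k$, and $w_{k,j}=0$. None of these quantities depends on $\gamma$.

\medskip\noindent{\it Two training sets.}
Training set $a\in\{1,2\}$ has rows $0,\dots,k$, with unit vectors $\be_0,\dots,\be_k$. Let $G_s=\gamma^{-k}$ for all $s$, except that $G_1=1$ when $a=1$. For $s\in[k]$ and $0\le j<q$ there is a column
\[
x_{s,j}=-\gamma^{s+1}c_{s,j}\,\be_0+(1+\gamma w_{s,j})G_s\,\be_s-\gamma w_{s,j}G_{s+1}\,\be_{s+1},
\]
where the last term is absent for $s=k$. When $a=2$ there is one more column, $x_*=\gamma\be_0+G_1\be_1$. The label vector is $y=\gamma^{-1}\be_0+G_1\be_1$. There are $r$ rows and at most $kq+1\le p$ columns.

\medskip\noindent{\it The limiting system.}
For $t=(t_0,\dots,t_k)\in\R^{k+1}$, define a candidate residual and candidate coefficients by
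\[
\rho_0(t)=\gamma^{-1}+t_0,\qquad\rho_s(t)=\frac{\lambda_1/2+\gamma^st_s}{G_s},\qquad\beta(t)=\frac{\soft(X^T\rho(t))}{\lambda_2}.
\]
The following estimates hold as $\gamma\to0$, uniformly for $t$ in any compact set. In $x_{s,j}^T\rho(t)$ the terms $\pm\gamma w_{s,j}\lambda_1/2$ cancel, leaving
\[
x_{s,j}^T\rho(t)=\lambda_1/2+\gamma^s\big(t_s-c_{s,j}+O(\gamma)\big).
\]
Also $x_*^T\rho(t)=\lambda_1/2+1+\gamma(t_0+t_1)$. Therefore
\begin{equation}\label{eq:coeffs}
\beta_{s,j}(t)=\gamma^s\big((t_s-c_{s,j})_++O(\gamma)\big),\qquad\beta_*(t)=1+\gamma(t_0+t_1-v^{(2)})+O(\gamma^2).
\end{equation}

Let $\Phi_\gamma(t)$ be the vector $\rho(t)+X\beta(t)-y$, with each coordinate $s\ge1$ divided by $G_s\gamma^s$. It is continuous in $t$. By \eqref{eq:kkt}, if $\Phi_\gamma(t)=0$ then $\beta(t)=\hat\beta_\lambda$. We claim that $\Phi_\gamma=\Phi+O(\gamma)$, where
\begin{align*}
\Phi(t)_0&=t_0,\\
\Phi(t)_1&=h_1(t_1)+\bI\{a=2\}\,t_0-v^{(a)},\\
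\Phi(t)_s&=h_s(t_s)-\sum_jw_{s-1,j}(t_{s-1}-c_{s-1,j})_+\qquad(2\le s\le k).
\end{align*}
In coordinate $0$ this holds because $(X\beta(t))_0=O(\gamma)$. Whenever $G_s=\gamma^{-k}$, we have $\rho_s/(G_s\gamma^s)=O(\gamma^{2k-s})=O(\gamma)$, so \eqref{eq:coeffs} gives the claim for $s\ge2$. In coordinate $1$, the columns $x_{1,j}$ contribute $\sum_j(t_1-c_{1,j})_++O(\gamma)$. If $a=1$, the remaining contribution is $(\rho_1-1)/\gamma=t_1-v^{(1)}$. If $a=2$, it is $(\beta_*-1)/\gamma+O(\gamma)=t_0+t_1-v^{(2)}+O(\gamma)$. This proves the claim.

\medskip\noindent{\it Passing to the limit.}
By \eqref{eq:weights}, $\Phi$ vanishes at the point $t^*$ given by
\[
t_0^*=0,\qquad t_s^*=h_s^{-1}\big(S_{q^{s-1}}(v^{(a)})\big).
\]
By Lemma \ref{lem:gray}, $t_s^*>0$ for $s\ge1$. Solving the equations $\Phi(t)=z$ one at a time therefore gives a continuous map $\Psi$ on a small closed ball $B$ about $0$, with $\Phi(\Psi(z))=z$ and $\Psi(0)=t^*$. The map
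\[
z\mapsto z-\Phi_\gamma(\Psi(z))=(\Phi-\Phi_\gamma)(\Psi(z))
\]
is continuous and has norm $O(\gamma)$ on $B$. For small $\gamma$, Brouwer's theorem gives a fixed point $z_\gamma=O(\gamma)$. Then $\Psi(z_\gamma)$ is a zero of $\Phi_\gamma$ and tends to $t^*$. By \eqref{eq:coeffs},
\[
\gamma^{-s}(\hat\beta_\lambda)_{s,j}\longrightarrow(t_s^*-c_{s,j})_+\qquad\text{as }\gamma\to0.
\]

\medskip\noindent{\it Shattering.}
Write each $i\in\{0,\dots,d-1\}$ as $(s-1)b+i'$ with $0\le i'<b$. Let $P_{a,i}$ consist of training set $a$ and one validation example. This example has label $0$, features $\gamma^{-s}w^{(2^{i'})}_{s,j}$ in the coordinates of stage $s$, and zeros elsewhere. By \eqref{eq:weights},
\[
\ell(\lambda,P_{a,i})\longrightarrow S_{2^{i'}}\big(S_{q^{s-1}}(v^{(a)})\big)^2=S_{2^i}(v^{(a)})^2 .
\]
Only finitely many limits are involved. By Lemma \ref{lem:gray}, for one sufficiently small $\gamma$ the $2d$ instances $P_{a,i}$ are shattered with witnesses $1/4$, and all the inequalities are strict. For AIC and BIC, multiply the validation examples by a large constant $C$ and use witnesses $C^2/4$. The added terms do not depend on $C$, so for large $C$ they change no comparison.

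Finally, the bound $2(r-1)b$ is $\Omega(r\log(ep/r))$ when $r\le p/2$. When $r>p/2$ and $p\ge4$, apply it with $\lfloor p/2\rfloor$ in place of $r$. For $p\le3$ it is enough that the pseudo-dimension is positive.
\end{proof}

\subsection{Tuning the ElasticNet -- Upper bound on the sample complexity}

\begin{lemma}\label{lem:lip}
Under Assumption \ref{ass}, for all $\lambda,\lambda'\in\Lambda$,
\[
|\ell(\lambda,P)-\ell(\lambda',P)|\le\frac{3Hp}{\lmin}\|\lambda-\lambda'\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\beta,\beta'$ be the two fits and let $\Delta=\beta-\beta'$. Optimality gives $2X^T(X\beta-y)+\lambda_1g+2\lambda_2\beta=0$ for some $g\in\partial\|\beta\|_1$, and likewise for $\beta'$ with some $g'$. Subtract the two equations and take the inner product with $\Delta$. Since $\|X\Delta\|_2^2\ge0$ and $\langle g-g',\Delta\rangle\ge0$,
\[
2\lambda_2\|\Delta\|_2^2\le(\lambda_1'-\lambda_1)\langle g',\Delta\rangle+2(\lambda_2'-\lambda_2)\langle\beta',\Delta\rangle .
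\]
Hence $\|\Delta\|_2\le(\sqrt p/2+\|\beta'\|_2)\|\lambda-\lambda'\|_\infty/\lmin$. The square roots of the two losses differ by at most $\|\Xv\|_{\max}\sqrt p\,\|\Delta\|_2$, which is at most $\frac32\sqrt H\,p\,\|\lambda-\lambda'\|_\infty/\lmin$ by Assumption \ref{ass}. Their sum is at most $2\sqrt H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sc}(i)]
Let $\kappa=p\lmax/\lmin$. By Lemma \ref{lem:lip}, the class has a cover of radius $\alpha H$ in the supremum norm of size at most $(1+3\kappa/\alpha)^2\le(4/\alpha)^{4\log(2\kappa)}$. So Theorem \ref{thm:gen} applies with $d=\log(2\kappa)$. It also applies with $d=O(r\log(ep/r))$, by the upper bound in Theorem \ref{thm:pdim}, whose proof is valid for $r=1$ as well. Uniform convergence to within $\epsilon/2$ makes every empirical minimizer $\epsilon$-optimal.
\end{proof}

\subsection{Tuning the ElasticNet -- Lower bound on the sample complexity}

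The training sets used for Theorem \ref{thm:pdim} have very large entries and produce very small coefficients. The next construction has neither feature, at the price of two training examples per stage.

\begin{lemma}[Simulation]\label{lem:sim}
Let $f=g_k\circ\dots\circ g_1$ with $k\ge1$. Suppose each $g_s:[0,1]\to[0,1]$ is continuous and is affine between consecutive points of a finite set $T_s$, where $\{0,1\}\subseteq T_s\subset[0,1]$. Suppose the points of $T_s$ are at least $1/L_s$ apart, where $L_s\ge2$. Let $L\ge\prod_sL_s$ and $0<\xi\le1$.

Then there is a training set with $2k+3$ examples, $2+\sum_s|T_s|$ features and entries in $[-1,1]$, and a distinguished coefficient $z$, such that every minimizer $\beta$ in \eqref{eq:en} satisfies:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\beta\|_2\le1$, whenever $\lambda_1>0$ and $\lambda_2\ge0$;
\item $|4z-f(\lambda_1)|\le\xi$, whenever $1/4\le\lambda_1\le1$ and $0\le\lambda_2\le\xi^2/(3000L^{13})$.
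\end{enumerate}
\end{lemma}

\begin{proof}
{\it Construction.} The coordinates of $\beta$ are $z$, a slack variable $z_0$, and $\beta_{s,t}$ for $s\in[k]$ and $t\in T_s$. Write $a_{s,t}=4k\beta_{s,t}$. Put $w_0=1$, $w_s=w_{s-1}/(6L_s^2)$ and $w=w_k$. Define the following affine functions of $\beta$, where $s\in[k]$:
\begin{gather*}
o_0=2(1-\mathbf 1^T\beta),\qquad o_s=\sum_tg_s(t)a_{s,t},\qquad c(\beta)=\sum_{s=1}^k\frac{w_{s-1}}6\sum_tt^2a_{s,t},\\
A_s=\sum_ta_{s,t}-1,\qquad B_s=\sum_tt\,a_{s,t}-o_{s-1},\qquad B_{k+1}=4z-o_k .
\end{gather*}
Here $o_s$ is the output of stage $s$. The functions $A_s$ and $B_s$ ask that stage $s$ hold a probability vector with mean $o_{s-1}$, and the cost $c$ will concentrate that vector on adjacent knots.

For $u\in[0,1]$ define an ideal solution $\beta^u$ as follows. Let $u_0=u$ and $u_s=g_s(u_{s-1})$. Take $a_{s,\cdot}$ to be the probability vector with mean $u_{s-1}$ supported on at most two adjacent points of $T_s$. Take $z=u_k/4$ and $z_0=3/4-u/2-z\ge0$. Then $\beta^u\ge0$ and $\|\beta^u\|_1=1-u/2$. At $\beta^u$ we have $o_s=u_s$ for $0\le s\le k$, all the $A_s$ and $B_s$ vanish, and $0\le c(\beta^u)\le1/5$.

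Let $\psi(\beta)=o_0+c(\beta)-c(\beta^0)$ and $\eta=\xi w/(150k^3)$. Choose $(X,y)$, with one row for each square, so that
\[
\|y-X\beta\|_2^2=\Big(\frac{o_0}2\Big)^2+\sum_{s=1}^k\Big(\frac{A_s}{6k}\Big)^2+\sum_{s=1}^{k+1}\Big(\frac{B_s}{6k}\Big)^2+\big(\sqrt\eta\,\psi\big)^2 .
\]
The coefficients and constant terms of $A_s$, $B_s$ and $\psi$ are at most $6k$ in absolute value, and $\sqrt\eta\le1/(6k)$. So all entries lie in $[-1,1]$.

\medskip\noindent{\it Proof of (a).} The vector $\beta^0$ has zero residual and $\|\beta^0\|_2\le\|\beta^0\|_1=1$. Hence a minimizer satisfies $\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2\le\lambda_1+\lambda_2$. This is impossible if $\|\beta\|_2>1$.

\medskip\noindent{\it Error in one stage.} Let $u=\lambda_1\in[1/4,1]$, let $\beta$ be arbitrary, and put $E_s=|o_s-u_s|$. A superscript $-$ denotes the negative part of a vector. Let $\varphi_s$ be the piecewise linear interpolant of $t^2$ on $T_s$, and let $Q_s=\sum_tt^2a_{s,t}-\varphi_s(u_{s-1})$. Then
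\[
c(\beta)-c(\beta^u)=\sum_sw_{s-1}Q_s/6 .
\]
At an interior knot, the slope of $\varphi_s$ increases by at least $2/L_s$, while the slope of $g_s$ changes by at most $2L_s$. So both functions $h=L_s^2\varphi_s\pm g_s$ are convex. They are $3L_s^2$-Lipschitz and bounded in absolute value by $2L_s^2$. Let $x=u_{s-1}$, and let $h'$ be a one-sided derivative of $h$ at $x$. Then
\[
0\le h(t)-h(x)-h'\cdot(t-x)\le6L_s^2\qquad\text{for all }t\in[0,1].
\]
Multiply by $a_{s,t}$, sum over $t\in T_s$, and rearrange to get
\[
\sum_ta_{s,t}h(t)-h(x)\ge\big(h(x)-xh'\big)A_s+h'\cdot(B_s+o_{s-1}-u_{s-1})-6L_s^2\|a_s^-\|_1 .
\]
The left side equals $L_s^2Q_s\pm(o_s-u_s)$. Using both signs,
\[
E_s\le L_s^2Q_s+6L_s^2\big(E_{s-1}+|A_s|+|B_s|+\|a_s^-\|_1\big).
\]

\medskip\noindent{\it Error in the output.} Multiply the last inequality by $w_s$ and sum over $s$. Since $6L_s^2w_s=w_{s-1}\le1$, the terms $w_sE_s$ telescope, and
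\[
wE_k\le E_0+c(\beta)-c(\beta^u)+\sum_{s=1}^k(|A_s|+|B_s|)+4k\|\beta^-\|_1 .
\]
Let $E=|4z-f(u)|$, so that $E\le E_k+|B_{k+1}|$. Let $V_1,\dots,V_{2k+1}$ list all the $A_s$ and $B_s$. By the definition of $\psi$,
\begin{equation}\label{eq:sharp}
\psi(\beta)-\psi(\beta^u)\ge wE-2E_0-\sum_i|V_i|-4k\|\beta^-\|_1 .
\end{equation}

\medskip\noindent{\it Proof of (b).} Since $\|\beta\|_1=1-o_0/2+2\|\beta^-\|_1$, the objective in \eqref{eq:en} equals
\[
F(\beta)=u-\frac{u^2}4+\frac{E_0^2}4+2u\|\beta^-\|_1+\sum_i\frac{V_i^2}{36k^2}+\eta\psi(\beta)^2+\lambda_2\|\beta\|_2^2 .
\]
Let $\zeta=2\eta\psi(\beta^u)$. Since $|\psi(\beta^u)-u|\le1/5$, we have $\eta/10\le\zeta\le12\eta/5$. Convexity of the square gives $\eta\psi(\beta)^2-\eta\psi(\beta^u)^2\ge\zeta(\psi(\beta)-\psi(\beta^u))$. If $\beta$ is a minimizer, then \eqref{eq:sharp} and $\|\beta^u\|_2\le1$ yield
\begin{align*}
0\ge F(\beta)-F(\beta^u)&\ge\zeta wE+\Big(\frac{E_0^2}4-2\zeta E_0\Big)+\sum_i\Big(\frac{V_i^2}{36k^2}-\zeta|V_i|\Big)+(2u-4k\zeta)\|\beta^-\|_1-\lambda_2\\
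&\ge\zeta wE-4\zeta^2-9k^2(2k+1)\zeta^2-\lambda_2 .
\end{align*}
The last step uses $4k\zeta\le1/2\le2u$. It follows that
\[
E\le\frac{31k^3\zeta}w+\frac{\lambda_2}{\zeta w}\le\frac\xi2+\frac{1500k^3\lambda_2}{\xi w^2}.
\]
Finally, $L\ge2^k$ gives $k\le L$ and $w\ge6^{-k}L^{-2}\ge L^{-5}$. So the last term is at most $\xi/2$.
\end{proof}

We will also use the effect of repeated features, a special case of the grouping effect of \cite{ZH05}. Replace every training and validation column of an instance by $D$ identical copies. For $\lambda_2>0$ the minimizer is unique, so the copies of column $j$ receive a common coefficient, say $\beta_j/D$. Substitution in \eqref{eq:en} shows that $\beta$ is the original fit at $(\lambda_1,\lambda_2/D)$. Thus the new loss at $(\lambda_1,\lambda_2)$ equals the old loss at $(\lambda_1,\lambda_2/D)$, and the new fit has Euclidean norm $\|\beta\|_2/\sqrt D$.

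\begin{lemma}\label{lem:lb}
Let $\Lambda=[\mu,1]^2$ with $0<\mu\le1/2$, and let $H=25$. Suppose the positive integers $d,k,b,D$ satisfy
\begin{equation}\label{eq:budget}
d+2\le kb,\qquad2k+5\le r,\qquad D\big(k(2^b+1)+8\big)\le p,\qquad\mu/D\le2^{-123d}.
\end{equation}
Then $n^\star(\epsilon,\delta)=\Omega((d+\log\frac1\delta)/\epsilon^2)$ for $\epsilon\le1/1600$ and $\delta\le1/40$. The instances used have at most $r$ training examples, with entries in $[-1,1]$, and one validation example, with entries in $[0,4]$.
\end{lemma}

\begin{proof}
Set $N=2^d$, $\xi=1/(1000N)$, $L=16N^2$ and $\nu_0=\xi^2/(3000L^{13})$. Then
\[
\xi\nu_0\ge2^{-94}N^{-29}\ge2^{-123d}\ge\mu/D .
\]
With $v_j$ as in Lemma \ref{lem:gray}, define
\[
\Gamma=\{\lambda\in\Lambda:\lambda_1\ge\tfrac14,\ \lambda_2/D\le\nu_0\},\qquad C_j=\{\lambda\in\Gamma:|S_2(\lambda_1)-v_j|\le\tfrac1{4N}\}.
\]
We call the sets $C_j$ \emph{cells}. They are compact and disjoint, and $C_j$ contains the point $(1-v_j/2,\mu)$, which we call its \emph{center}.

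\medskip\noindent{\it Step 1: instances that identify the cell.}
Let $\chi$ equal $0$ on $[0,\frac12-\frac1{4N}]$, equal $1$ on $[\frac12+\frac1{4N},1]$, and be affine in between. Let $\chi_j$ equal $1$ within distance $\frac1{4N}$ of $v_j$, equal $0$ at distance at least $\frac1{2N}$ from $v_j$, and be affine in between. We use the functions
\[
f_i=\chi\circ S_{2^{i+1}}\quad(0\le i<d),\qquad\chi_j\circ S_2\quad(0\le j<N),\qquad S_{4N}.
\]
By Lemma \ref{lem:gray}, the vector $(f_i(\lambda_1))_i$ is constant on each cell, and the cells realize all of $\{0,1\}^d$. The function $\chi_j(S_2(\lambda_1))$ is $1$ on $C_j$ and $0$ on the other cells.

For $1\le i\le d+2$, the function $S_{2^i}$ is a composition of at most $k$ functions $S_{2^{i'}}$ with $1\le i'\le b$. The functions $\chi$ and $\chi_j$ have at most six knots, all multiples of $1/(4N)$. So Lemma \ref{lem:sim} applies to each function $f$ in the list, with our $L$ and $\xi$, and uses at most $2k+5$ examples and $k(2^b+1)+8$ features.

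For $a\in\{0,1\}$, add a validation example with feature value $4$ in coordinate $z$, zeros elsewhere, and label $a$. Then repeat every feature $D$ times, and call the result $P(f,a)$. Its loss is $(4z-a)^2$, where $z$ is computed at $(\lambda_1,\lambda_2/D)$. By Lemma \ref{lem:sim}(a), it satisfies Assumption \ref{ass} with $H=25$. By Lemma \ref{lem:sim}(b),
\begin{equation}\label{eq:approx}
\big|\ell(\lambda,P(f,a))-(f(\lambda_1)-a)^2\big|\le3\xi\qquad\text{for }\lambda\in\Gamma .
\end{equation}

\medskip\noindent{\it Step 2: instances that penalize parameters outside the cells.}
We give three instances $W_1,W_2,W_3$. Each has loss at most $3\xi$ at every center. At any $\lambda\in\Lambda$ outside the cells, at least one has loss at least $1/16$.

The instance $W_1$ has $X=(1)$, $y=(1/4)$, $\Xv=(4)$ and $\yv=(0)$. Its fit is $(1/4-\lambda_1/2)_+/(1+\lambda_2)$. So its loss is $0$ when $\lambda_1\ge1/2$, which includes the centers, and is at least $1/16$ when $\lambda_1<1/4$.

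The instance $W_2$ is obtained by repeating each feature $D$ times in
\[
X=\begin{pmatrix}1&1\\0&\sqrt{\nu_0}\end{pmatrix},\qquad y=\begin{pmatrix}1\\0\end{pmatrix},\qquad\Xv=(0,\ 4),\qquad\yv=(0).
\]
With $\nu=\lambda_2/D$, substitution in \eqref{eq:kkt} shows that the fit on this pair $(X,y)$ at $(\lambda_1,\nu)$ is
\[
\beta_2=\frac{1-\lambda_1/2}{2+\nu+\nu_0+\nu_0/\nu},\qquad\beta_1=(1+\nu_0/\nu)\beta_2 .
\]
The loss is $16\beta_2^2$. At a center, $\beta_2\le\nu/\nu_0\le\xi$. If $\nu>\nu_0$, then $\beta_2\ge1/10$. The fits of $W_1$ and $W_2$ have norm at most $1$, so both satisfy Assumption \ref{ass}.

Finally, let $W_3=P(S_{4N},1)$. We have $S_{4N}(\lambda_1)=1-2N\min_j|S_2(\lambda_1)-v_j|$. This is $1$ at the centers and less than $1/2$ at points of $\Gamma$ outside the cells. The required bounds follow from \eqref{eq:approx}.

\medskip\noindent{\it Step 3: a distribution with an exact minimizer in every cell.}
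Let $\omega=1/100$. For a probability vector $\pi=(\pi_0,\dots,\pi_{N-1})$, let $\cD_\pi$ put
\begin{itemize}[nosep]
\item mass $(1-2\omega)/3$ on each of $W_1,W_2,W_3$;
\item mass $\omega/(2d)$ on each $P(f_i,a)$;
\item mass $\omega\pi_j$ on $P(\chi_j\circ S_2,1)$.
\end{itemize}
Its expected loss $\cL_\pi(\lambda)$ is jointly continuous in $(\pi,\lambda)$, by Lemma \ref{lem:lip}. By Steps 1 and 2,
\begin{align*}
\cL_\pi&\ge0.98/48>0.02&&\text{outside the cells},\\
\cL_\pi&\ge\omega(3/2-\pi_j)-3\xi&&\text{on }C_j,\\
\cL_\pi&\le\omega(3/2-\pi_j)+3\xi<0.02&&\text{at the center of }C_j .
\end{align*}
So every minimizer of $\cL_\pi$ on $\Lambda$ lies in a cell. It cannot lie in a cell $C_j$ with $\pi_j=0$, because some $\pi_{j'}$ is at least $1/N$ and $\omega/N=10\xi>6\xi$.

Let $K_j=\{\pi:\min_{C_j}\cL_\pi=\min_\Lambda\cL_\pi\}$. These sets are closed, and we have shown that each $\pi$ lies in some $K_j$ with $\pi_j>0$. By (F4), there is a vector $\pi^*$ for which every cell contains a global minimizer of $\cL_{\pi^*}$.

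\medskip\noindent{\it Step 4: tilting the distribution.}
Let $\alpha=800\epsilon\le1/2$. For $\sigma\in\{\pm1\}^d$, obtain $\cD^\sigma$ from $\cD_{\pi^*}$ by multiplying the mass assigned to $P(f_i,1)$ by $1+\alpha\sigma_i$ and the mass assigned to $P(f_i,0)$ by $1-\alpha\sigma_i$. The expected loss becomes $\cL^\sigma=\cL_{\pi^*}-\frac{\omega\alpha}2Z_\sigma$, where
\[
Z_\sigma=\frac1d\sum_i\sigma_iY_i,\qquad Y_i(\lambda)=\ell(\lambda,P(f_i,0))-\ell(\lambda,P(f_i,1)).
\]
Each $Y_i$ has the form $8z-1$ with $|z|\le1$, so $|Y_i|\le9$ on $\Lambda$. On the cell where $f_i=(1+\sigma_i)/2$ for all $i$, Lemma \ref{lem:sim}(b) gives $Z_\sigma\ge1-2\xi$. That cell contains a minimizer of $\cL_{\pi^*}$. Comparing with this minimizer, we get for every $\lambda\in\Lambda$
\[
\cL^\sigma(\lambda)-\min_\Lambda\cL^\sigma\ge\frac{\omega\alpha}2\big(1-2\xi-Z_\sigma(\lambda)\big)=4\epsilon\big(1-2\xi-Z_\sigma(\lambda)\big).
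\]
Hence every $\epsilon$-optimal $\lambda$ has $Z_\sigma(\lambda)\ge1/2$.

Suppose an algorithm succeeds with $n$ samples, and let $\hat\lambda$ be its output. For every $\sigma$,
\[
\bbE_\sigma Z_\sigma(\hat\lambda)\ge(1-\delta)/2-9\delta\ge1/4 .
\]
If $\sigma$ and $\sigma'$ differ only in coordinate $i$, then
\[
\mathrm{KL}(\cD^\sigma\|\cD^{\sigma'})\le\frac{\omega\alpha}d\ln\frac{1+\alpha}{1-\alpha}\le\frac{\alpha^2}d .
\]
By (F3), the two laws of $\hat\lambda$ are within total variation distance $\alpha\sqrt{n/(2d)}$. Pair each $\sigma$ with its flip in coordinate $i$. The average of $\bbE_\sigma[\sigma_iY_i(\hat\lambda)]$ over $\sigma$ is then at most $9\alpha\sqrt{n/(2d)}$. Averaging over $i$ gives $1/4\le9\alpha\sqrt{n/(2d)}$, so $n\ge2d/(36\alpha)^2$.

For the confidence term, compare $\sigma$ with $-\sigma$. The event $\{Z_\sigma(\hat\lambda)\ge1/2\}$ has probability at least $1-\delta$ under $\cD^\sigma$. Since $Z_{-\sigma}=-Z_\sigma$, it has probability at most $\delta$ under $\cD^{-\sigma}$. Also $\mathrm{KL}(\cD^\sigma\|\cD^{-\sigma})\le\alpha^2$. By (F3), $2\delta\ge\frac12e^{-n\alpha^2}$, so $n\ge\alpha^{-2}\ln\frac1{4\delta}$. The two bounds together prove the lemma.
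\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sc}(ii)]
Let $\mu=\lmin/\lmax$. Multiply the training data of Lemma \ref{lem:lb} by $\sqrt{\lmax}$ and its validation data by $\sqrt H/5$. By \eqref{eq:scale}, this transfers the lemma to the given $\Lambda$ and $H$. It remains to satisfy \eqref{eq:budget} with $d=\Omega(d^\star)$. In both cases below, $p$ is larger than a suitable absolute constant.

{\it Case $\mu\ge1/p$.} Take $k=1$, $D=\lfloor\sqrt p\rfloor$, $d=\lfloor(\log D)/123\rfloor$ and $b=d+2$. Then $2k+5=7\le r$, and $D(2^b+9)\le\sqrt p\,(4p^{1/246}+9)\le p$, and $\mu/D\le1/D\le2^{-123d}$. Here $d=\Omega(\log p)$, while $d^\star\le\log(2p^2)$.

{\it Case $\mu<1/p$.} Take $D=1$, $k=\lfloor r/7\rfloor$, $b=\lfloor\log(2p/r)\rfloor$ and
\[
d=\min\big\{kb-2,\ \lfloor\log(1/\mu)/123\rfloor\big\}.
\]
Then $2k+5\le7k\le r$ and $k(2^b+1)+8\le3p/7+8\le p$. The other two conditions hold by the choice of $d$. Moreover
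\[
kb\ge\frac r{28}\log\frac{2p}r\ge\frac{\log(2p)}{28},\qquad\log\frac1\mu\ge\frac12\log\frac p\mu\ge\log p .
\]
So for large $p$ we have $d\ge1$ and $d=\Omega(d^\star)$.
\end{proof}

\section{Lemmas and proof details for Section \ref{sec:lasso}}\label{app:lasso}

\begin{lemma}\label{lem:faces}
Suppose $\operatorname{rank}X\le r$ and the LASSO solution is unique for all $\lambda_1>0$. Then the number $M$ of its sign vectors satisfies $\log M\le\frac r2\log(p/r)+O(r)$.
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of the signed columns $\pm x_j$. Let $\beta\ne0$ be a solution, and put $x=X\beta/\|\beta\|_1\in K$. Suppose $x=\sum_j(\alpha_j^+-\alpha_j^-)x_j$, where the weights $\alpha_j^\pm$ are nonnegative and sum to $1$. The vector $\|\beta\|_1(\alpha^+-\alpha^-)$ has the same fitted values as $\beta$ and no larger $\ell_1$ norm, so it equals $\beta$. In particular $\|\alpha^+-\alpha^-\|_1=1$. Therefore $\alpha^+$ and $\alpha^-$ are the positive and negative parts of $\beta/\|\beta\|_1$.

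Let $F$ be the face of $K$ that contains $x$ in its relative interior. Then $x$ has a representation with positive weight on exactly the signed columns lying in $F$. By the previous paragraph, $\pm\beta_j>0$ if and only if $\pm x_j\in F$. So $F$ determines $\sign(\beta)$. By (F5),
\[
M=O\Big(2^r\binom{2p}{\lfloor r/2\rfloor}\Big)=O\big(2^r(4ep/r)^{r/2}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
{\it Upper bound.} For a fixed sign vector, the optimality conditions are linear equations and inequalities in $(\lambda_1,\beta)$, so they define a convex set. By uniqueness, each sign vector therefore occurs on an interval of values of $\lambda_1$ on which the solution is affine. On this interval the loss is quadratic. Let $M$ be the bound from Lemma \ref{lem:faces}. The comparison of one instance's loss with its witness changes $O(M)$ times as $\lambda_1$ varies, so shattering $n$ instances requires $2^n=O(nM)$. Since $\log M=O(p)$, this gives $n\le\log M+O(\log p)$.

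\medskip\noindent{\it Lower bound.} Let $k=\lfloor(r-3)/2\rfloor$, $b=\lfloor\log(p/r)\rfloor$, $d=kb$ and $N=2^d$. We may assume $b\ge1$. For $0\le i<d$, write $S_{2^{i+1}}$ as a composition of at most $k$ functions $S_{2^{i'}}$ with $1\le i'\le b$, and apply Lemma \ref{lem:sim} with $\xi=1/(8N)$. The training set has at most $2k+3\le r$ examples and at most $2+k(2^b+1)\le p$ features. Add a validation example with value $4$ in coordinate $z$, zeros elsewhere, and label $0$.

At $\lambda_1=1-v_j/2$ we have $S_{2^{i+1}}(\lambda_1)=S_{2^i}(v_j)$, so every LASSO minimizer satisfies $|4z-S_{2^i}(v_j)|\le\xi$. By Lemma \ref{lem:gray}, these $N$ parameters realize all $2^d$ patterns with witnesses $1/4$. The inequalities are strict for every choice of minimizers.

To obtain uniqueness, approximate each training matrix by matrices of the same size that have the property in (F6). For fixed $\lambda_1$, their solutions are bounded in $\ell_1$ norm by $\|y\|_2^2/\lambda_1$, and every limit point is a minimizer for the original matrix. So the finitely many strict inequalities persist for a close enough approximation. Hence
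\[
\pdim(\Hl)\ge kb\ge\frac r2\log\frac pr-O(r+\log p).\qedhere
\]
\end{proof}

\end{document}
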